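# On the Solution Path of the Condition-Number-Regularized Covariance Estimator: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The condition-number-regularized covariance estimator (CondReg) truncates the sample eigenvalues at two levels. Oh, Rajaratnam and Won showed that these levels trace a continuous, piecewise linear path as the bound on the condition number varies, and that in dimension $p$ the path can be computed from the sorted eigenvalues in $O(p)$ operations. We give a short proof of their theorem, starting from the matrix problem. The optimal levels satisfy one equation, with a monotone piecewise linear function of one level on each side, in which the regularization parameter does not appear. The shape of the path, its endpoints, and the validity of the forward and backward algorithms all follow from this equation. The proof covers every nonzero sample covariance matrix, including singular matrices and those with repeated eigenvalues. It also corrects one boundary case of the original statement and some tests in the algorithms.

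## 1 Introduction

The CondReg estimator of Won et al. (2013) maximizes the Gaussian likelihood over covariance matrices whose condition number is at most a given $\kappa\ge 1$. Let $S$ be a $p\times p$ sample covariance matrix. In terms of the precision matrix $\Omega=\Sigma^{-1}$, the problem is

$$
\text{minimize } L(\Omega)=\operatorname{tr}(S\Omega)-\log\det\Omega\quad\text{subject to }\ \Omega\succ0,\ \ \operatorname{cond}(\Omega)\le\kappa, \tag{1}
$$

where $\operatorname{cond}(\Omega)=\lambda_{\max}(\Omega)/\lambda_{\min}(\Omega)$. We assume only that $S$ is positive semidefinite and nonzero; for $S=0$ there is no solution. Write $S=Q\operatorname{diag}(l_1,\dots,l_p)Q^T$ with $Q$ orthogonal and $l_1\ge\dots\ge l_p\ge0$. Let $r$ be the rank of $S$ and $\bar l$ its mean eigenvalue. We put $1/l_0=0$ and $1/l_i=\infty$ for all $i>r$, and $\operatorname{cond}(S)=\infty$ if $r<p$.

For $0<u\le v$, truncating the reciprocal eigenvalues to $[u,v]$ gives the matrix

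$$
\Omega(u,v)=Q\operatorname{diag}(\mu_1,\dots,\mu_p)Q^T,\qquad \mu_i=\min\{\max(u,1/l_i),v\}. \tag{2}
$$

The *optimal truncation range* is $(u^*(\kappa),v^*(\kappa))$, where $u^*$ minimizes $J_\kappa(u)=L(\Omega(u,\kappa u))$ over $u>0$ and $v^*=\kappa u^*$. We shall see that the minimizer is unique unless $S^{-1}$ exists and is feasible. In that case we take the largest minimizer. The *solution path* $\Gamma$ is the set of these pairs for $\kappa\ge1$.

Won et al. (2013) reduce (1) to the minimization of $J_\kappa$, and locate the minimizer by a search through a grid of rectangles in the $uv$-plane. Building on that theorem, Oh, Rajaratnam and Won (n.d.; ORW hereafter) describe the whole path. They differentiate in $\kappa$ inside each rectangle, match the resulting formulas across the left side, the upper side and the corner, and analyze the terminal part separately. Oh et al. (2015) extend this method to other losses, using the von Neumann–Fan trace inequality for the reduction to eigenvalues.

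The closest alternative argument is that of Tyler and Yi (2020, Theorems 2.2 and 3.1). For a class of penalties that includes the log condition number, they show that the penalized precision matrix is piecewise linear in the penalty weight. For nonsingular $S$, piecewise linearity of $\Gamma$ can be deduced from their results. That route uses a reduction to eigenvalues, convexity in the log-eigenvalues, a hierarchy of partitions of the spectrum, and a duality theorem between the penalized and constrained problems.

In this paper we prove Theorem 1 of ORW without any of these results. We show that 1) the equation

$$
\sum_{i=1}^p(l_iu-1)_+=\sum_{i=1}^p(1-l_iv)_+,\qquad x_+=\max(x,0),
$$

certifies that $\Omega(u,v)$ solves the matrix problem with $\kappa=v/u$, and that 2) inverting its left-hand side gives the entire path as the graph of one function. Since the description is global, there are no local solutions to match at boundaries, nothing is differentiated, and zero or tied eigenvalues need no separate argument.

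Several ingredients are known. On a single rectangle, the equation is a rearrangement of the formula of Won et al. (2013). The common value of its two sides corresponds to the penalty weight of Tyler and Yi (Remark 2). The certificate is an instance of the usual first-order sufficiency argument of convex optimization (Boyd and Vandenberghe, 2004). The three algorithms are those of ORW, with the corrections listed in Remark 1. Our contribution is the proof obtained by using the equation globally.

## 2 Direct characterization of the solution path

Define

$$
F(u)=\sum_{i=1}^p(l_iu-1)_+,\qquad G(v)=\sum_{i=1}^p(1-l_iv)_+ .
$$

The feasible set of (1) is a cone, so a solution cannot be improved by rescaling and must satisfy $\operatorname{tr}(S\Omega)=p$. For the matrix (2), this condition reads $F(u)=G(v)$. Our starting point is that it is also sufficient.

**Proposition 1.** *Suppose that $1/l_1\le u\le v$ and $F(u)=G(v)$, and let $\kappa=v/u$. Then $\Omega(u,v)$ is the unique solution to (1), and $u$ is the largest minimizer of $J_\kappa$. If $\kappa<\operatorname{cond}(S)$, it is the only minimizer.*

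*Proof.* A direct verification is given in Appendix 1. $\square$

We now solve the equation. On $[1/l_1,\infty)$ the function $F$ is continuous and piecewise linear, and it increases strictly from $0$ to $\infty$. Let $F^{-1}:[0,\infty)\to[1/l_1,\infty)$ be its inverse. The function $G$ is nonnegative, continuous, piecewise linear and nonincreasing. Hence

$$
\varphi=F^{-1}\circ G
$$

is continuous, piecewise linear and nonincreasing.

**Lemma 1.** *The map $\kappa\mapsto(u^*(\kappa),v^*(\kappa))$ is well defined and continuous on $[1,\infty)$, and it equals $(1/\bar l,1/\bar l)$ at $\kappa=1$. Its image is*

$$
\Gamma=\{(\varphi(v),v):v\ge1/\bar l\}=\{(u,v):1/l_1\le u\le v,\ F(u)=G(v)\}. \tag{3}
$$

*Proof.* The difference $F(x)-G(x)=\sum_i(l_ix-1)$ vanishes at $x=1/\bar l\ge1/l_1$, so $\varphi(1/\bar l)=1/\bar l$. For $v\ge1/\bar l$, therefore,

$$
1/l_1\le\varphi(v)\le1/\bar l\le v,
$$

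and by Proposition 1 the pair $(\varphi(v),v)$ is the optimal truncation range for $\kappa=v/\varphi(v)$. On $[1/\bar l,\infty)$ this ratio is continuous and increases strictly from $1$ to $\infty$. Its inverse is thus continuous on $[1,\infty)$. This inverse is $v^*(\kappa)$, and $u^*(\kappa)=\varphi(v^*(\kappa))$, which gives the first equality in (3). The middle set in (3) is contained in the last, and the last is contained in $\Gamma$ by Proposition 1. $\square$

To write down the linear pieces, put $A_\alpha=\sum_{i\le\alpha}l_i$ and $B_\beta=\sum_{i\ge\beta}l_i$. For $1\le\alpha\le r$ and $1\le\beta\le r+1$, the definitions of $F$ and $G$ give

$$
\begin{aligned}
F(u)&=A_\alpha u-\alpha &&\text{for } 1/l_\alpha\le u\le1/l_{\alpha+1},\\
G(v)&=p-\beta+1-B_\beta v &&\text{for } 1/l_{\beta-1}\le v\le1/l_\beta .
\end{aligned} \tag{4}
$$

Let $R_{\alpha,\beta}\subset\mathbb R^2$ be the closed rectangle defined by these two ranges; it may be unbounded or degenerate. These rectangles cover $\Gamma$. By (3), a point of $R_{\alpha,\beta}$ with $u\le v$ lies on $\Gamma$ if and only if

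$$
A_\alpha u+B_\beta v=\alpha+p-\beta+1. \tag{5}
$$

It remains to find where the path ends. For $v\ge1/l_r$ we have $G(v)=p-r$, so $\varphi$ is constant there. Define the *termination point* by

$$
u_T=F^{-1}(p-r),\qquad v_T=\max(1/l_r,1/\bar l).
$$

By Lemma 1, the part of $\Gamma$ with $v\ge v_T$ is vertical, has abscissa $u_T$, and corresponds to $\kappa\ge v_T/u_T$. By (4), the test in Algorithm 1 succeeds exactly when $u_T$ lies between $1/l_\alpha$ and $1/l_{\alpha+1}$, and then $u=u_T$. These intervals cover $[1/l_1,\infty)$, so the test succeeds for some $\alpha\le r$.

**Algorithm 1** Locating the termination point

1. For $\alpha=1,\dots,r$:
2. &emsp; $u\leftarrow(\alpha+p-r)/A_\alpha$
3. &emsp; If $1/l_\alpha\le u\le1/l_{\alpha+1}$, return $(\alpha,u)$

We have proved the following.

**Lemma 2.** *For $\kappa\ge v_T/u_T$ the path is the half-line $\{(u_T,v):v\ge v_T\}$. Algorithm 1 returns $u_T$ together with an index $\alpha\le r$ such that $1/l_\alpha\le u_T\le1/l_{\alpha+1}$.*

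The two lemmas yield the theorem of ORW. The path algorithms it refers to are displayed after the proof.

**Theorem 1.** *Let $S$ be a nonzero positive semidefinite matrix, and let $u^*(\kappa)$ be the largest minimizer of $J_\kappa$.*

*(a) As $\kappa$ runs over $[1,\infty)$, the optimal truncation range moves continuously along a piecewise linear path. The slope can change only on the lines $u=1/l_i$ and $v=1/l_i$, $1\le i\le r$.*

*(b) The path starts at $(1/\bar l,1/\bar l)$, for $\kappa=1$. It ends with the vertical half-line $\{(u_T,v):v\ge v_T\}$, for $\kappa\ge v_T/u_T$. Here $v_T=\max(1/l_r,1/\bar l)$ and $u_T=(\alpha+p-r)/A_\alpha$, with $\alpha$ given by Algorithm 1.*

*(c) The rest of the path is the polygonal line through the points recorded by Algorithm 2, which starts at $(1/\bar l,1/\bar l)$, or by Algorithm 3, which starts at $(u_T,v_T)$. Given the sorted eigenvalues, each of the three algorithms uses $O(p)$ exact arithmetic operations and comparisons.*

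*Proof.* Part (a) follows from Lemma 1 and (5), because a point of $\Gamma$ on none of the stated lines is interior to a rectangle. Part (b) is contained in Lemmas 1 and 2.

For (c), if $l_r\ge\bar l$ then $(u_T,v_T)=(1/\bar l,1/\bar l)$, and both path algorithms record this point and stop. Otherwise $v_T=1/l_r$, and we claim that each pass through either loop begins with

$$
1\le\alpha,\beta\le r\qquad\text{and}\qquad(u,v)\in\Gamma\cap R_{\alpha,\beta}.
$$

The initializations ensure this for the first pass. A move follows the line (5) within $R_{\alpha,\beta}\cap\{u\le v\}$, so it stays on $\Gamma$. An index changes only when the point lies on the side shared with the next closed rectangle, so the point lies in that rectangle too. The bounds on the indices are enforced by the loop condition in Algorithm 2. They persist in Algorithm 3 because $u=\infty$ and $v=0$ never occur. This proves the claim.

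Every pass changes an index, except possibly the last pass of Algorithm 3, and each index moves in one direction only. Hence there are at most $2r$ passes. All the sums $A_\alpha$ and $B_\beta$ can be tabulated in $O(p)$ operations. After that, initialization costs $O(p)$, and a pass of any of the three algorithms costs $O(1)$.

Finally, Algorithm 3 stops when $u=v$, that is, at $\kappa=1$. Algorithm 2 keeps $v\le1/l_r$ and stops when $v=1/l_r$ or $u=1/l_1$. In the latter case $G(v)=F(u)=0$, which again forces $v=1/l_r$. Since $\Gamma$ is a graph over $v$, each algorithm traverses all of $\Gamma$ between $v=1/\bar l$ and $v=v_T$. $\square$

**Algorithm 2** Forward traversal

1. $(u,v)\leftarrow(1/\bar l,1/\bar l)$; record $(u,v)$; if $l_r\ge\bar l$, stop
2. Choose $\alpha$ with $l_\alpha>\bar l\ge l_{\alpha+1}$; $\beta\leftarrow\alpha+1$
3. While $\alpha\ge1$ and $\beta\le r$:
4. &emsp; Move $(u,v)$ in direction $(-B_\beta,A_\alpha)$ as far as $R_{\alpha,\beta}$ allows; record $(u,v)$
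5. &emsp; If $u=1/l_\alpha$, then $\alpha\leftarrow\alpha-1$
6. &emsp; If $v=1/l_\beta$, then $\beta\leftarrow\beta+1$

**Algorithm 3** Backward traversal

1. Obtain $(\alpha,u)$ from Algorithm 1; $v\leftarrow v_T$; $\beta\leftarrow r$; record $(u,v)$
2. While $u<v$:
3. &emsp; Move $(u,v)$ in direction $(B_\beta,-A_\alpha)$ as far as $R_{\alpha,\beta}\cap\{u\le v\}$ allows; record $(u,v)$
4. &emsp; If $u=1/l_{\alpha+1}$, then $\alpha\leftarrow\alpha+1$
5. &emsp; If $v=1/l_{\beta-1}$, then $\beta\leftarrow\beta-1$

A move may have length zero, as happens at tied eigenvalues. Each recorded point corresponds to $\kappa=v/u$.

**Remark 1.** The statement and the algorithms above contain three corrections to those printed in ORW.

(i) ORW start the vertical half-line at $v=1/l_r$. This agrees with Theorem 1 when $l_r\le\bar l$. When $l_r>\bar l$, its points below $v=1/\bar l$ would have $\kappa<1$ and must be removed. For example, $S=\operatorname{diag}(1,1,0)$ has $u_T=3/2$ but $1/l_r=1$.

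(ii) Their Algorithm 1 requires $1/l_\alpha<u$. For nonsingular $S$ this never holds, since $\alpha/A_\alpha\le1/l_\alpha$. The weak inequality gives their intended answer $u_T=1/l_1$.

(iii) Their backward algorithm tests the left and upper sides of the rectangle. A backward move exits through the right or lower side, so those are tested here.

**Remark 2.** Let $t=F(u)=G(v)$ along the path. For $\beta\le r$, (4) gives

$$
u=\frac{\alpha+t}{A_\alpha},\qquad v=\frac{p-\beta+1-t}{B_\beta}.
$$

For nonsingular $S$ these are the reciprocals of the extreme eigenvalues found by Tyler and Yi (2020, equation (9)) under the penalty $t\log\operatorname{cond}(\Sigma)$. In this parametrization the two coordinates are decoupled: $u$ meets the grid at the values $t=F(1/l_i)$, and $v$ meets it at the values $t=G(1/l_i)$. Algorithms 2 and 3 in effect merge these two sorted lists, from opposite ends.

## 3 Evaluating the path for cross-validation

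Cross-validation requires the truncation range of each training fold at many values of $\kappa$. Substituting $v=\kappa u$ in (5) recovers the formula of Won et al. (2013) in the form

$$
\frac1{u^*(\kappa)}=\frac{A_\alpha+\kappa B_\beta}{\alpha+p-\beta+1}.
$$

Thus $1/u^*(\kappa)$, the largest eigenvalue of the covariance estimate, is affine in $\kappa$ between consecutive recorded points and constant for $\kappa\ge v_T/u_T$. Linear interpolation in $\kappa$ is therefore exact when applied to $1/u^*$. Given the sorted eigenvalues of a fold and a sorted grid of $M$ values of $\kappa$, one sweep through the grid and the recorded points yields all $M$ truncation ranges in $O(p+M)$ operations.

## Appendix 1

*Proof of Proposition 1.* Put $W=\Omega(u,v)$, which is feasible, and let $a_i=(l_iu-1)_+$ and $b_i=(1-l_iv)_+$. By hypothesis, $\sum_ia_i=\sum_ib_i$.

If $a_i>0$, then $\mu_i=u$ and $b_i=0$. If $b_i>0$, then $\mu_i=v$ and $a_i=0$. If both vanish, then $\mu_i=1/l_i$. In every case,

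$$
l_i\mu_i-1=a_i-b_i,\qquad l_i-\frac1{\mu_i}=\frac{a_i}u-\frac{b_i}v. \tag{6}
$$

Summing the first identity gives $\operatorname{tr}(SW)=p$.

Let $\Omega$ be any feasible matrix, and put $c=\lambda_{\min}(\Omega)/u$. The eigenvalues of $\Omega$ lie in $[cu,cv]$, and hence so do the diagonal entries $\omega_i$ of $Q^T\Omega Q$. By the second identity in (6),

$$
\operatorname{tr}(S\Omega)-\operatorname{tr}(W^{-1}\Omega)=\sum_i\Bigl(a_i\frac{\omega_i}u-b_i\frac{\omega_i}v\Bigr)\ge c\sum_i(a_i-b_i)=0 .
$$

Let $\theta_1,\dots,\theta_p>0$ be the eigenvalues of $W^{-1/2}\Omega W^{-1/2}$. Then

$$
L(\Omega)-L(W)\ge\operatorname{tr}(W^{-1}\Omega)-p-\log\det(W^{-1}\Omega)=\sum_i(\theta_i-1-\log\theta_i)\ge0 .
$$

The last inequality is strict unless every $\theta_i=1$, that is, unless $\Omega=W$. So $W$ is the unique solution to (1).

Every matrix $\Omega(u',\kappa u')$ is feasible, so $u'$ minimizes $J_\kappa$ if and only if $\Omega(u',\kappa u')=W$. In particular $u$ is a minimizer. Any minimizer satisfies $u'\le\lambda_{\min}(W)=u$, where the equality holds because $u\ge1/l_1$.

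Suppose that some minimizer has $u'<u$. Then $\mu_i\le\kappa u'<v$ for all $i$, so all the $b_i$ vanish, and therefore so do all the $a_i$. By (6), $S=W^{-1}$, and thus $\operatorname{cond}(S)\le\kappa$. $\square$

## References

Boyd, S. and L. Vandenberghe (2004). *Convex Optimization*. Cambridge University Press.

Oh, S.-Y., B. Rajaratnam, and J.-H. Won (n.d.). On the solution path of regularized covariance estimators. Manuscript.

Oh, S.-Y., B. Rajaratnam, and J.-H. Won (2015). Towards a sparse, scalable, and stably positive definite (inverse) covariance estimator. arXiv:1502.00471.

Tyler, D. E. and M. Yi (2020). Lassoing eigenvalues. *Biometrika* 107(2), 397–414. Theorem and equation numbers refer to the preprint, arXiv:1805.08300.

Won, J.-H., J. Lim, S.-J. Kim, and B. Rajaratnam (2013). Condition-number-regularized covariance estimation. *Journal of the Royal Statistical Society: Series B* 75(3), 427–450.
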